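\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\im{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title[]{Accelerated Dual Averaging with Stochastic Gradients: Smoothness on the Feasible Set Is Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines the worst-case rate of the accelerated dual-averaging method of Valls, Wang, Jiang \& Tassiulas when the objective is smooth only on the feasible set. As in their work, the gradient variance is at most a multiple of the squared difference of consecutive gradients. Fix any step parameter and any positive multiple. For $1$-smooth, $\mu$-strongly convex objectives on sets of unit diameter, with $\mu\ge0$ small and $k$ large, the worst-case expected error of the Euclidean method has order $1/k+\sqrt\mu$. Hence, acceleration is lost, and for $\mu>0$ the method need not converge. The cause is the co-coercivity inequality, which fails on convex sets by a logarithmic factor that we determine asymptotically. With a greedy projection and a small enough step parameter, the $O(1/k^2)$ rate is restored.
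\end{abstract}

\maketitle

\section{Introduction}

Nesterov's accelerated method minimizes a smooth convex function over a convex set $C$ at rate $O(1/k^2)$. In its dual-averaging form \cite{Nes05}, the method only queries points of $C$, and its analysis only uses smoothness between points of $C$. This is useful because many objectives, such as those with logarithms, are smooth on the feasible set but not on the whole space.

Gradients are often estimated rather than computed, and one would like to know how much noise acceleration can tolerate. For unconstrained problems, the strong-growth condition \cite{SR13} is sufficient \cite{VBS19}. Valls, Wang, Jiang \& Tassiulas \cite{VWJT22} proposed a condition that is also meaningful with constraints: the variance at the search point $x_k$ may be proportional to $\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2$. Their main theorem states that accelerated dual averaging then keeps its rates, for any $f:C\to\R$ that is convex and $L$-smooth on $C$. The proof cancels the noise with the \emph{co-coercivity} inequality
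\begin{equation}\label{eq:coco}
\|\nabla f(x)-\nabla f(y)\|^2\le 2L\,D(y,x),\qquad D(y,x)\coloneqq f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
\end{equation}
This inequality holds for functions that are convex and smooth on $\R^n$, but Drori \cite{Dro18} showed that it can fail on a convex subset. One might expect the failure to cost a constant, which a smaller step size would absorb. This leads to our question: what can be guaranteed under the new variance condition when $f$ is smooth only on $C$?

We show that no fixed step parameter absorbs the failure. There are examples in $\R^9$ on which the method has error of order $1/k$ without strong convexity, and does not converge with strong convexity. A matching upper bound shows that these examples are the worst possible on bounded sets, up to constants. We also find the sharp replacement for Eq.~\eqref{eq:coco}, and we prove that changing how the method projects onto $C$ recovers acceleration.

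Sec.~\ref{sec:main} states the results and Sec.~\ref{sec:approach} explains how they are obtained. Sec.~\ref{sec:applications} applies them to the extension of convex functions and to finite sums. Related work and proofs are in the supplementary material.

\section{Main Results}\label{sec:main}

Throughout, $\|\cdot\|$ is the $\ell_2$ norm, $C$ is closed and convex with non-empty interior, and $P_C$ is the projection onto $C$. When we run an algorithm, $y^\star$ is a minimizer of $f$ on $C$, $f^\star=f(y^\star)$, and $R=\|v_0-y^\star\|$.

The \emph{lazy} version of Algorithm~\ref{alg} is the method of \cite{VWJT22} with prox-function $\frac12\|\cdot-v_0\|^2$ and the choice of $y_k$ used in their noise analysis. Write $\xi_k=\widetilde\nabla f(x_k)-\nabla f(x_k)$, and let $\E_k$ be the expectation given the history before the $k$'th reply. The variance condition is $\xi_1=0$ and, for $k\ge2$,
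\begin{equation}\label{eq:V}
\E_k[\xi_k]=0,\qquad \E_k[\|\xi_k\|^2]\le\rho\,\frac{A_{k-1}}{A_k}\,\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2 .
\end{equation}
For $\rho=1/(4\lambda)$, the error bound stated in \cite[Theorem 1]{VWJT22} is $R^2/(2A_k)$. Here $A_k$ grows like $k^2$ if $\mu=0$, and exponentially if $\mu>0$. Our main result gives the actual rate.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Input:} $C$; $v_0\in C$; $0\le\mu<L$; step parameter $\lambda\in(0,1]$.
\STATE \textbf{Set:} $A_0=0$; $w_0=y_0=v_0$; $\tau=\sqrt{\lambda\mu/L}$.
\FOR{$k=1,2,\dots$}
\STATE Let $\alpha_k>0$ and $A_k=A_{k-1}+\alpha_k$ satisfy $L\alpha_k^2=\lambda A_k(1+\mu A_k)$
\STATE $\tau_k\leftarrow\alpha_k/A_k$; \quad $\nu_k\leftarrow\tau^2/\tau_k$
\STATE $x_k\leftarrow\big((1-\tau_k)y_{k-1}+(\tau_k-\tau^2)v_{k-1}\big)/(1-\tau^2)$
\STATE \emph{Lazy version:} $w_k\leftarrow(1-\nu_k)w_{k-1}+\nu_kx_k-\frac{\lambda}{L\tau_k}\widetilde\nabla f(x_k)$ \\
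\emph{Greedy version:} the same update with $v_{k-1}$ in place of $w_{k-1}$
\STATE $v_k\leftarrow P_C(w_k)$; \quad $y_k\leftarrow(1-\tau_k)y_{k-1}+\tau_kv_k$
\ENDFOR
\end{algorithmic}
\caption{}\label{alg}
\end{algorithm}

\begin{theorem}\label{th:main}
Fix $\lambda\in(0,1]$ and $\rho>0$, and consider the lazy version of Algorithm~\ref{alg}.

\textup{(i)} There are $c,\mu_0,N_0>0$, depending only on $\lambda$ and $\rho$, with the following property. For every $\mu\in[0,\mu_0]$ and integer $N\ge N_0$, there exist a set $C\subset\R^9$ of diameter $1$, a function $f$ that is $1$-smooth and $\mu$-strongly convex on $C$, a point $v_0\in C$, and an oracle satisfying Eq.~\eqref{eq:V}, such that
\[
\E[f(y_N)-f^\star]\ge c\Big(\frac1N+\sqrt\mu\Big).
\]
If also $\mu>0$ and $N\ge2/\sqrt{\lambda\mu}$, the same instance has $\E[f(y_k)-f^\star]\ge c\sqrt\mu$ for all $k\ge N$.

\textup{(ii)} If $f$ is $L$-smooth and $\mu$-strongly convex on a set $C$ of diameter $\Delta$, and Eq.~\eqref{eq:V} holds, then
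\[
\E[f(y_k)-f^\star]\le\frac{2LR^2}{\lambda k^2}+4\lambda\rho L\Delta^2\Big(\frac4k+\sqrt{\frac{\lambda\mu}{L}}\Big)\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\textbf{Scope of the lower bound.} Part (i) shows that the bound in \cite[Theorem 1]{VWJT22} does not hold in its stated generality, even in expectation, and even if the allowed variance is multiplied by an arbitrarily small constant. For $\lambda\le1/2$, that bound does hold in expectation when $f$ is convex and $L$-smooth on $\R^n$ (Corollary~\ref{co:margin}).

Part (i) concerns this algorithm only. No such bound can hold for all algorithms, since under Eq.~\eqref{eq:V} a repeated query is answered exactly. Our oracle uses the history, so its errors are martingale differences rather than independent vectors, as are the errors of SAGA. For $\mu=0$, the instance depends on the horizon $N$. The constant $c$ is very small, and we do not estimate it.

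\textbf{Co-coercivity on the feasible set.} The loss in Theorem~\ref{th:main} is large, although Eq.~\eqref{eq:coco} only fails by a logarithm. For $\ell\ge1$, let $\Lambda(\ell)$ be the smallest number such that
\[
\|\nabla f(x)-\nabla f(y)\|^2\le2L\,\Lambda(\ell)\,D(y,x)
\]
for every $C$, every $f$ that is convex and $L$-smooth on $C$, and all $x,y\in C$ with $L\|x-y\|\le\ell\,\|\nabla f(x)-\nabla f(y)\|$.

\begin{theorem}\label{th:log}
We have $1\le\Lambda(\ell)\le\log(1+4\ell^2)$, and $\Lambda(\ell)=(\frac12+o(1))\log\ell$ as $\ell\to\infty$.
\end{theorem}

The lower bound comes from the function $\frac12u^2-(1+u)\log t$. On $\{t\ge1,\ 0\le u\le1\}$, this function is convex and $3$-smooth, yet it satisfies Eq.~\eqref{eq:coco} with no finite constant.

\textbf{Recovering acceleration.} With exact gradients, the lazy and greedy versions have the same standard guarantee. Under Eq.~\eqref{eq:V}, their rates differ. The next result only needs a summed form of that condition.

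\begin{theorem}\label{th:greedy}
Let $f$ be convex and $L$-smooth on a possibly unbounded set $C$. Run the greedy version of Algorithm~\ref{alg} with $\mu=0$ and $\lambda\le\min\{1/8,1/(144\rho)\}$. Suppose that, for all $k\ge1$, $\E_k[\xi_k]=0$ and
\begin{equation}\label{eq:Vsum}
\sum_{j=1}^kA_j\,\E[\|\xi_j\|^2]\le\rho\sum_{j=2}^kA_{j-1}\,\E[\|\nabla f(x_j)-\nabla f(x_{j-1})\|^2].
\end{equation}
Then $\E[f(y_k)-f^\star]\le R^2/A_k\le4LR^2/(\lambda k^2)$.
\end{theorem}

If $f$ is also $\mu$-strongly convex, then $R^2\le2(f(v_0)-f^\star)/\mu$. Restarting every $\lceil4\sqrt{L/(\lambda\mu)}\rceil$ iterations therefore halves the expected error in each run, provided the oracle satisfies the hypotheses in each run.

\textbf{Technical novelty.} Theorem~\ref{th:main} rests on a feedback loop. The iterates rotate around the minimizer, and the rotation creates large gradient differences at almost no cost in the algorithm's potential function. These differences permit noise, and the noise sustains the rotation. Unbiased noise cannot push in a fixed direction, so we build into $f$ a coupling that turns unbiased rounding of one coordinate into a systematic force on another. Theorem~\ref{th:greedy} avoids Eq.~\eqref{eq:coco} by bounding the reversed divergences $D(x_k,y_{k-1})$, which do not appear in the usual analysis.

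\section{Technical Approach}\label{sec:approach}

\subsection{Preliminaries}

We use the same two inequalities as \cite{VWJT22}, required only between points of $C$.

\begin{definition}
A function $f:C\to\R$ with a continuous gradient on $C$ is $L$-smooth and $\mu$-strongly convex on $C$ if
\[
\frac\mu2\|x-y\|^2\le D(y,x)\le\frac L2\|x-y\|^2\qquad\text{for all }x,y\in C .
\]
Convexity is the case $\mu=0$.
\end{definition}

\subsection{Setup and approach overview}

\underline{\textbf{Sequences.}} Let $\Gamma_k=1+\mu A_k$. The choice of $\alpha_k$ gives $\nu_k=\mu\alpha_k/\Gamma_k$ and $\lambda/(L\tau_k)=\alpha_k/\Gamma_k$. So the lazy version has
\[
\Gamma_kw_k=v_0+\sum_{j=1}^k\alpha_j\big(\mu x_j-\widetilde\nabla f(x_j)\big),
\]
and $v_k=P_C(w_k)$ is the dual-averaging step of \cite{VWJT22}. In both versions, $y_k-x_k=\tau_kd_k$, where
\[
d_k\coloneqq v_k-\hat v_{k-1},\qquad\hat v_{k-1}\coloneqq(1-\nu_k)v_{k-1}+\nu_kx_k .
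\]
The following is the standard potential inequality, stopped before Eq.~\eqref{eq:coco} would be applied (cf.\ \cite[Lemmas 1 and 2]{VWJT22}).

\begin{lemma}\label{le:energy}
Let $f$ be $L$-smooth and $\mu$-strongly convex on $C$, and let the errors be square integrable with $\E_k[\xi_k]=0$. Both versions of Algorithm~\ref{alg} satisfy
\[
\E\Big[A_k(f(y_k)-f^\star)+\sum_{j=1}^k\Big(A_{j-1}D(y_{j-1},x_j)+\frac{1-\lambda}2\Gamma_j\|d_j\|^2\Big)\Big]\le\frac{R^2}2+\frac\lambda L\sum_{j=1}^kA_j\E[\|\xi_j\|^2].
\]
\end{lemma}

\underline{\textbf{Strategy.}} We want the noise on the right to exceed the sum on the left. This requires gradient differences that are large relative to $D(y_{j-1},x_j)$. The next lemma shows how large they can be.

\begin{lemma}\label{le:twopoint}
Let $f$ be convex and $L$-smooth on $C$, let $x,y\in C$, and let $g=\nabla f(x)-\nabla f(y)$. For all $s>0$,
\begin{equation}\label{eq:master}
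\|g\|^2\le L\,\big(D(y,x)+s\langle g,x-y\rangle\big)\log(1+1/s).
\end{equation}
Letting $s\to\infty$ shows that $\nabla f$ is $L$-Lipschitz and that
\begin{equation}\label{eq:sym}
\|g\|^2\le L\langle g,x-y\rangle=L\big(D(y,x)+D(x,y)\big).
\end{equation}
\end{lemma}

Eq.~\eqref{eq:sym} is known \cite{PV21}. It tells us that $D(x,y)$ must be much larger than $D(y,x)$. That is, the curvature met in a step must be concentrated near the start of the step, and this must happen at every iteration.

\underline{\textbf{Normalization.}} In Secs.~\ref{sec:source} and \ref{sec:accumulate}, we take $L=1$, set $\kappa=\lambda/2$, and work with $F=\lambda f$. There, $\xi_k$ denotes the error in $\nabla F$. Eq.~\eqref{eq:V} keeps its form, and the lazy update is
\begin{equation}\label{eq:lazy}
w_k=(1-\nu_k)w_{k-1}+\nu_kx_k-\tau_k^{-1}\big(\nabla F(x_k)+\xi_k\big).
\end{equation}
On a product set with a separable objective, the algorithm acts on each block separately. Our example has two blocks. The first creates room for noise, and the second turns that noise into error. We identify $\R^2$ with $\mathbf C$.

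\subsection{Sustaining the noise}\label{sec:source}

The first block has coordinates $(\zeta,z,u)\in\mathbf C\times\R\times\R^2$. The coordinate $\zeta$ rotates by an angle $\theta$ in each iteration. The coordinate $z$ records the parity of the iteration. The coordinate $u$ rests at the tip of a narrow cone, where its partial derivative oscillates.

\begin{lemma}\label{le:H}
Let $\kappa\in(0,\frac12]$, $G>0$ and $M\ge1$. There are $\beta\in(\frac12,1)$, $c_0\in\R$ and $a_0,m_0,T,\epsilon>0$ such that the following holds for every large enough even integer $P$. Put
\[
\theta=2\pi/P,\qquad\omega=e^{\im\theta},\qquad X=T/\theta,\qquad K=\{u\in\R^2:|u_1|\le\epsilon u_2\}.
\]
There is a function $H$ on $\mathbf C\times\R\times K$ such that:
\begin{itemize}
\item[(a)] $H$ is positively homogeneous of degree $2$, $2\kappa$-smooth, and $m_0$-strongly convex.
\item[(b)] For integers $k$ and $z$ with $z\equiv k\pmod2$ and $|z|\le3M$,
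\[
\nabla_\zeta H(X\omega^k,z,0)=\gamma X\omega^k,\qquad\text{where }\gamma\coloneqq a_0(1-\im\beta\theta+c_0\theta^2).
\]
\item[(c)] $\partial_{u_1}H(X\omega^k,z,0)=(-1)^kG$ for all integers $k$ and all $z\in\R$.
\item[(d)] $\partial_zH(\zeta,0,0)=0$ and $|\partial_zH(\zeta,z,0)-\kappa z|\le|\zeta|/(2X)$.
\end{itemize}
\end{lemma}

Property (c) gives large gradient differences. Property (b) says that the gradient lags behind the position by more than half a step when $z$ has the right parity. This lag lets the lazy version run forever around the vertices of a regular polygon. The oracle keeps the parity right by unbiased rounding, whose variance does not depend on $G$.

\begin{lemma}\label{le:source}
There are positive constants $\tau_*,p_*,m_0,\Delta_1,k_0$, depending only on $\lambda$ and $\rho$, with the following property. For every $\tau\in[0,\tau_*]$ there are a polytope $C_1\subset\R^5$ of diameter at most $\Delta_1$, a $\lambda$-smooth and $m_0$-strongly convex function $F_1$ on $C_1$, a starting point, and an oracle satisfying Eq.~\eqref{eq:V}, such that:
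\begin{itemize}
\item[(a)] The oracle starts in an \emph{active} state, which it may leave permanently. With probability at least $p_*$, it stays active forever.
\item[(b)] If it is active at the start of an iteration $k\ge k_0$, then the inequality in Eq.~\eqref{eq:V} holds with slack at least $\tau_k^2$.
\end{itemize}
\end{lemma}

\subsection{Accumulating the noise}\label{sec:accumulate}

The second block uses that slack. On a set of fixed size, it converts variance $\tau_k^2$ into error of order $\tau_k$. Since $\tau_k$ has order $1/k+\tau$, this gives the rate in Theorem~\ref{th:main}.

\begin{lemma}\label{le:acc}
There are $\bar\tau,c_2>0$ and a compact convex set $C_2\subset\R^4$, depending only on $\lambda$, with the following property. Let $N\ge3$ and $k_1=\lceil N/2\rceil$, and suppose $\tau_{k_1}\le\bar\tau$. There are a $\lambda$-smooth and $\frac\lambda4$-strongly convex function $F_2$, a starting point, and an unbiased oracle with $\xi_k=0$ for $k<k_1$ and $\|\xi_k\|\le\tau_k$ for all $k$, such that, in every outcome,
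\[
F_2(y_k)-\min_{C_2}F_2\ge c_2\tau_k\qquad\text{for all }k\ge N\text{ with }\tau_k\ge\tau_N/2 .
\]
\end{lemma}

\section{Applications}\label{sec:applications}

\subsection{Smoothness near the feasible set}

Suppose $f$ is smooth on a small neighborhood of $C$. Theorem~\ref{th:log} gives the price of treating it as smooth everywhere. Let $C^\epsilon$ be the set of points at distance at most $\epsilon$ from $C$.

\begin{corollary}\label{co:ext}
Let $C$ have diameter $\Delta$, and let $f$ be convex and $L$-smooth on $C^\epsilon$, where $0<\epsilon\le\Delta$. Then $f|_C$ has a convex extension to $\R^n$ that is $L\Lambda(\Delta/\epsilon)$-smooth. The factor $(\frac12+o(1))\log(\Delta/\epsilon)$ is optimal as $\Delta/\epsilon\to\infty$, already for $n=2$.
\end{corollary}

Hence, with a margin $\epsilon$, the lazy version is accelerated once $\lambda$ is reduced by a logarithmic factor.

\begin{corollary}\label{co:margin}
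Let $f$ be $L$-smooth and $\mu$-strongly convex on $C$, with an $L'$-smooth convex extension to $\R^n$, where $L'\ge L$. If Eq.~\eqref{eq:V} holds and $\lambda\le\min\{1/2,L/(4\rho L')\}$, then the lazy version satisfies $\E[f(y_k)-f^\star]\le R^2/(2A_k)$.
\end{corollary}

The case $L'=L$ is what the argument of \cite{VWJT22} establishes.

\subsection{Finite-sum problems}

Variance bounds for estimators such as SAGA involve the gradient differences of the summands \cite{DES20,VWJT22}. Theorem~\ref{th:greedy} also holds in this form.

\begin{corollary}\label{co:sum}
Let $f=\sum_{l=1}^mf_l$, where each $f_l$ is convex and $\frac Lm$-smooth on $C$. Theorem~\ref{th:greedy} remains true if $\|\nabla f(x_j)-\nabla f(x_{j-1})\|^2$ in Eq.~\eqref{eq:Vsum} is replaced by $m\sum_{l}\|\nabla f_l(x_j)-\nabla f_l(x_{j-1})\|^2$.
\end{corollary}

\clearpage
\appendix
\section*{Supplementary Material}

\section{Background and related work}

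\textbf{Background.} The sensitivity of accelerated methods to gradient errors is studied in \cite{Asp08,DGN14,CDO18}. In those works, the size of the error is prescribed in advance. In \cite{DES20,VWJT22}, it is tied to the change in the gradients and canceled using Eq.~\eqref{eq:coco}. The analysis in \cite{DES20} uses greedy steps and assumes smoothness on the whole space. The greedy version of Algorithm~\ref{alg} goes back to \cite{AT06}. What is new in Theorem~\ref{th:greedy} is its analysis when Eq.~\eqref{eq:coco} is unavailable.

\textbf{Related work.} The closest work to Theorem~\ref{th:log} is \cite{Dro18}. It gives a smooth convex function on an open set that cannot be extended with the same smoothness constant, and it derives weaker valid inequalities by working along segments, as we do. Theorem~\ref{th:log} and Corollary~\ref{co:ext} show that the loss is unbounded and give its growth with the sharp leading constant. Smoothness on an enlarged set is used in \cite{YZZ24} to recover Eq.~\eqref{eq:coco}, with a margin proportional to the largest gradient norm divided by $L$. Corollary~\ref{co:ext} allows any positive margin.

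Cycles were used to disprove convergence of the heavy-ball method in \cite{LRP16,GTD23}, and we borrow from \cite{GTD23} the idea of rotating through roots of unity. Those cycles occur with exact gradients. Algorithm~\ref{alg} converges with exact gradients, so our rotation has to be sustained by the noise it permits.

\section{Preliminaries}

\begin{lemma}[Weights]\label{le:weights}
The sequence $\alpha_k$ increases, $\tau_k$ decreases, and $\tau_1=1$. Moreover:
\begin{itemize}
\item[(a)] $A_k\ge\lambda k^2/(4L)$, \ $\max\{\tau,1/k\}\le\tau_k\le\tau+2/k$, \ and \ $\tau-2/k\le\nu_k\le\tau$.
\item[(b)] For $k\ge2$, \ $1/\tau_k-1/\tau_{k-1}\le1$ \ and \ $1-\tau_k\le\alpha_{k-1}/\alpha_k\le1$.
\item[(c)] Let $L=1$ and $\alpha_0=0$. Then $\alpha_k\ge\lambda k/2$, and $b_k\coloneqq(1-\tau)\alpha_k-\alpha_{k-1}$ is a non-increasing sequence in $[0,\lambda]$.
\end{itemize}
\end{lemma}

\begin{proof}
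By scaling, let $L=1$. Then $\alpha_k^2=\tau^2A_k^2+\lambda A_k$ and $\tau_k^2=\tau^2+\lambda/A_k$, which gives the monotonicity. Also, $\sqrt{A_k}-\sqrt{A_{k-1}}\ge\alpha_k/(2\sqrt{A_k})\ge\sqrt\lambda/2$. This gives the bounds on $A_k$ and $\alpha_k$, and $\tau_k\le\tau+2/k$. Next,
\[
\frac1{\tau_k}=1+\frac{A_{k-1}}{\alpha_k}\le1+\frac1{\tau_{k-1}},\qquad
\frac{\alpha_{k-1}}{\alpha_k}=(1-\tau_k)\frac{\tau_{k-1}}{\tau_k},\qquad
\tau-\nu_k=\frac\tau{\tau_k}(\tau_k-\tau).
\]
These give the rest of (a) and (b).

For (c), substituting $A_{k-1}=A_k-\alpha_k$ gives $\alpha_{k-1}^2=(1+\tau^2)\alpha_k^2-\alpha_k(2\tau^2A_k+\lambda)$. Since $(2\tau^2A_k+\lambda)^2=4\tau^2\alpha_k^2+\lambda^2$, we obtain $b_k=\lambda Q(s)/s$ at $s=\lambda/\alpha_k$, where
\[
Q(s)=1-\tau-\Big(1+\tau^2-\sqrt{4\tau^2+s^2}\Big)^{1/2},\qquad0\le s\le1-\tau^2 .
\]
The function $Q$ is convex and non-negative with $Q(0)=0$, so $Q(s)/s$ is non-decreasing. Finally, $\alpha_1=\lambda/(1-\tau^2)$, so $b_1\le\lambda$.
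\end{proof}

We will use the following form of the updates, valid for $k\ge2$:
\begin{equation}\label{eq:scaled}
\frac{y_k}{\tau_k}=\frac{\alpha_{k-1}}{\alpha_k}\frac{y_{k-1}}{\tau_{k-1}}+v_k,\qquad
(1-\tau^2)\frac{x_k}{\tau_k}=\frac{\alpha_{k-1}}{\alpha_k}\frac{y_{k-1}}{\tau_{k-1}}+(1-\nu_k)v_{k-1}.
\end{equation}
Note also that $x_k-y_{k-1}$ is $v_{k-1}-y_{k-1}$ times a number in $(0,\tau_k]$.

\begin{lemma}[Stable coordinates]\label{le:stable}
For $\kappa\in(0,\frac12]$, there are $M\ge1$ and $\bar\tau\in(0,\frac12]$ with the following property. Consider one coordinate of Eq.~\eqref{eq:lazy} with feasible interval $[-EM,EM]$, where $E>0$. Let $k_1\ge2$, $\tau_{k_1}\le\bar\tau$ and $y_{k_1-1}=w_{k_1-1}=0$. Suppose that in iterations $k_1\le k\le k_2$, the oracle's reply is within $E\tau_k$ of $\kappa x_k$. Then $v_k=w_k$ and $|x_{k+1}|\le EM\tau_{k+1}$ in those iterations.
\end{lemma}

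\begin{proof}
First omit the projection. By Eqs.~\eqref{eq:lazy} and \eqref{eq:scaled} and Lemma~\ref{le:weights}, the vector $Z_k=(y_k/\tau_k,v_k)$ satisfies
\[
Z_k=(J+O(\tau_k))Z_{k-1}+O(E),\qquad J=\begin{pmatrix}1-\kappa&1-\kappa\\-\kappa&1-\kappa\end{pmatrix},
\]
with absolute implied constants. The eigenvalues of $J$ have modulus $\sqrt{1-\kappa}<1$. Thus, in a suitable norm and for small $\bar\tau$, all these matrices have norm at most some constant less than $1$. Hence, $Z_k$ and $x_{k+1}/\tau_{k+1}$ are bounded by $EM$ for some $M=M(\kappa)$. With this $M$, the projection never acts.
\end{proof}

Our oracles use two kinds of unbiased noise.

\textbf{Rounding.} In a coordinate where the projection does not act, an error $\xi_k$ changes $y_k$ by $-\xi_k$ and $v_k$ by $-\xi_k/\tau_k$. So $x_{k+1}$ is an affine function of $\xi_k$ with slope at most $-1$. Given a two-sided arithmetic progression with spacing $s$, the oracle can randomize between the two terms adjacent to the noiseless value of $x_{k+1}$. This puts $x_{k+1}$ in the progression, with $\E_k[\xi_k]=0$ and $|\xi_k|\le s$.

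\textbf{Steering.} Given a vector $e\ne0$ and $s>0$, let the error be $e$ with probability $(1+\|e\|^2/s^2)^{-1}$, and $-s^2e/\|e\|^2$ otherwise. This error has mean zero and second moment $s^2$. We say that steering \emph{succeeds} in the first case. If $e=0$, it succeeds with no noise.

\section{Proofs of the Main Results}

\subsection{Proof of Lemma~\ref{le:energy}}

Write $g_k=\nabla f(x_k)$ and $\delta_k=f(y_k)-f^\star$. Apply smoothness between $x_k$ and $y_k$, and strong convexity between $x_k$ and $y^\star$. Since $A_ky_k=A_{k-1}y_{k-1}+\alpha_kv_k$ and $LA_k\tau_k^2=\lambda\Gamma_k$,
\begin{equation}\label{eq:step}
A_k\delta_k-A_{k-1}\delta_{k-1}\le\alpha_k\langle g_k,v_k-y^\star\rangle+\frac{\lambda\Gamma_k}2\|d_k\|^2-A_{k-1}D(y_{k-1},x_k)-\frac{\mu\alpha_k}2\|x_k-y^\star\|^2 .
\end{equation}
The vector $\eta_k=w_k-v_k$ is an outer normal to $C$ at $v_k$. Hence,
\[
\mathcal E_k\coloneqq\Gamma_k\Big(\frac12\|v_k-y^\star\|^2+\langle\eta_k,v_k-y^\star\rangle\Big)\ge0,\qquad\mathcal E_0=R^2/2 .
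\]
In the lazy version, $\alpha_k(g_k+\xi_k)=-\Gamma_kd_k-\Gamma_k\eta_k+\Gamma_{k-1}\eta_{k-1}$. In the greedy version, the last term is absent. We have
\begin{align*}
-2\langle d_k,v_k-y^\star\rangle&=\|\hat v_{k-1}-y^\star\|^2-\|v_k-y^\star\|^2-\|d_k\|^2,\\
\Gamma_k\|\hat v_{k-1}-y^\star\|^2&\le\Gamma_{k-1}\|v_{k-1}-y^\star\|^2+\mu\alpha_k\|x_k-y^\star\|^2,\\
\max\{0,\langle\eta_{k-1},v_k-y^\star\rangle\}&\le\langle\eta_{k-1},v_{k-1}-y^\star\rangle .
\end{align*}
So, in both versions,
\[
\alpha_k\langle g_k+\xi_k,v_k-y^\star\rangle\le\mathcal E_{k-1}-\mathcal E_k-\frac{\Gamma_k}2\|d_k\|^2+\frac{\mu\alpha_k}2\|x_k-y^\star\|^2 .
\]
The point $v_k$ is within $\alpha_k\|\xi_k\|/\Gamma_k$ of the point that an exact reply would give, and the latter is determined by the history. Therefore,
\[
-\alpha_k\E_k[\langle\xi_k,v_k-y^\star\rangle]\le\frac{\alpha_k^2}{\Gamma_k}\E_k[\|\xi_k\|^2]=\frac\lambda LA_k\E_k[\|\xi_k\|^2].
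\]
Insert the last two bounds in Eq.~\eqref{eq:step}, take expectations, and sum. \qed

\subsection{Proof of Lemma~\ref{le:twopoint}}

By continuity, we may assume that $x$ and $y$ are interior points. Convolving $f$ with kernels of shrinking support gives functions that are twice continuously differentiable near the segment $[y,x]$, have Hessians between $0$ and $LI$, and converge to $f$ there together with their gradients. So we may assume that $f$ is such a function.

Let $d=x-y$ and $h(t)=\langle\nabla^2f(y+td)d,d\rangle$. Then $\|\nabla^2f(y+td)d\|^2\le Lh(t)$, and
\[
D(y,x)=\int_0^1t\,h(t)\,dt,\qquad\langle g,d\rangle=\int_0^1h(t)\,dt .
\]
By the Cauchy--Schwarz inequality,
\[
\|g\|^2\le L\Big(\int_0^1\sqrt{h(t)}\,dt\Big)^2\le L\int_0^1(t+s)h(t)\,dt\int_0^1\frac{dt}{t+s},
\]
which is Eq.~\eqref{eq:master}. \qed

\subsection{Proof of Theorem~\ref{th:main}}

(i) We use Lemmas~\ref{le:source} and \ref{le:acc}, which are proved in Sec.~\ref{sec:construction}. Choose $\mu_0$ so that
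\[
\lambda\mu_0=\min\{\tau_*^2,\ \bar\tau^2/4,\ m_0,\ \lambda/4\},
\]
and let $N_0=\max\{2k_0,8/\bar\tau\}$. For $N\ge N_0$, we have $k_1\ge k_0$ and, by Lemma~\ref{le:weights}, $\tau_{k_1}\le\bar\tau$.

Let $C=C_1\times C_2$ and $f=(F_1+F_2)/\lambda$, with each summand acting on its own block. Then $f$ is $1$-smooth and $\mu$-strongly convex. Use the oracle of Lemma~\ref{le:source} in the first block. In the second block, use the oracle of Lemma~\ref{le:acc} in every iteration that starts with the first oracle active, and exact gradients otherwise. The second block adds variance at most $\tau_k^2$, and only when the first block has that much slack. So Eq.~\eqref{eq:V} holds.

With probability at least $p_*$, the first oracle stays active forever. Since each block contributes a non-negative error,
\[
\E[f(y_k)-f^\star]\ge\frac{p_*c_2}\lambda\tau_k\ge\frac{p_*c_2}{2\lambda}\Big(\frac1k+\sqrt{\lambda\mu}\Big)
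\]
for all $k\ge N$ with $\tau_k\ge\tau_N/2$. This includes $k=N$. If $N\ge2/\tau$, it includes all $k\ge N$, since then $\tau_N\le2\tau\le2\tau_k$. Finally, the diameter $\Delta$ of $C$ is bounded in terms of $\lambda$ and $\rho$. Replacing $C$ by $C/\Delta$ and $f$ by $\Delta^{-2}f(\Delta\,\cdot)$ rescales the iterates and divides the error by $\Delta^2$.

(ii) For $j\ge2$, we have $\|x_j-x_{j-1}\|\le\|x_j-y_{j-1}\|+\tau_{j-1}\|d_{j-1}\|\le2\tau_{j-1}\Delta$. By Eq.~\eqref{eq:V}, the noise term in Lemma~\ref{le:energy} is then at most $4\lambda\rho L\Delta^2\sum_{j\le k}\alpha_j\tau_j$. Since $\tau_j\le\tau+\sqrt{\lambda/(LA_j)}$ and $\sum_{j\le k}\alpha_j/\sqrt{A_j}\le2\sqrt{A_k}$,
\[
\sum_{j=1}^k\alpha_j\tau_j\le\tau A_k+2\sqrt{\lambda A_k/L}\le A_k(\tau+4/k).
\]
Divide by $A_k$ and use $A_k\ge\lambda k^2/(4L)$. \qed

\subsection{Proof of Theorem~\ref{th:log}}\label{sec:logproof}

The function $\frac L2\|x\|^2$ shows that $\Lambda\ge1$. If $L\|x-y\|\le\ell\|g\|$, then Eq.~\eqref{eq:master} gives
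\[
\big(1-s\ell\log(1+1/s)\big)\|g\|^2\le L\,D(y,x)\log(1+1/s).
\]
Taking $s=1/(4\ell^2)$ and using $\log(1+t)\le\sqrt t$ gives $\Lambda(\ell)\le\log(1+4\ell^2)$. Taking $s=1/(\ell\log^2\ell)$ gives $\Lambda(\ell)\le(\frac12+o(1))\log\ell$.

For the lower bound, let $f(t,u)=\frac12u^2-(1+u)\log t$. Its Hessian
\[
\begin{pmatrix}(1+u)/t^2&-1/t\\-1/t&1\end{pmatrix}
\]
has determinant $u/t^2$ and trace $1+(1+u)/t^2$. Fix $\epsilon\in(0,\frac13]$. On $\{t\ge1/\epsilon,\ 0\le u\le3\epsilon\}$, the function is convex and $L$-smooth with $L=1+2\epsilon^2$. Let $y=(2/\epsilon,\epsilon)$ and $x=(\ell,\epsilon)$. As $\ell\to\infty$,
\[
\|g\|\sim\log\ell,\qquad D(y,x)\sim(1+\epsilon)\log\ell .
\]
In particular, $L\|x-y\|\le\ell\|g\|$ for large $\ell$. Thus, $\liminf\Lambda(\ell)/\log\ell\ge1/(2L(1+\epsilon))$. Let $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{th:greedy}}

By scaling, let $L=1$. Then $\alpha_j^2=\lambda A_j$, $A_j\tau_j^2=\lambda$ and $d_j=v_j-v_{j-1}$. By Lemma~\ref{le:weights}(b), $\alpha_j/\alpha_{j-1}=\tau_{j-1}/\tau_j\le2$ for $j\ge2$. Keep the notation $g_j=\nabla f(x_j)$ and $\delta_j=f(y_j)-f^\star$. The case $k=1$ follows from Lemma~\ref{le:energy}, since $\xi_1=0$. Fix $k\ge2$ and define
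\[
S=\sum_{j=2}^kA_{j-1}\|g_j-g_{j-1}\|^2,\quad\Xi=\sum_{j=1}^kA_j\|\xi_j\|^2,\quad U=A_k\delta_k+\sum_{j=1}^k\Big(A_{j-1}D(y_{j-1},x_j)+\frac14\|d_j\|^2\Big).
\]
These have finite means, by induction on $k$ using Eq.~\eqref{eq:Vsum}. Lemma~\ref{le:energy} gives
\begin{equation}\label{eq:U}
\E[U]\le R^2/2+\lambda\rho\,\E[S].
\end{equation}
We now bound $S$ in terms of $U$. Split $g_j-g_{j-1}$ at $\nabla f(y_{j-1})$. By Eq.~\eqref{eq:sym} and the Lipschitz property,
\begin{equation}\label{eq:S}
S\le2\sum_{j=2}^kA_{j-1}D(y_{j-1},x_j)+2\lambda\sum_{j=1}^k\|d_j\|^2+2\sum_{j=2}^kA_jD(x_j,y_{j-1}).
\end{equation}
For $j\ge2$, we have $x_j-y_{j-1}=\beta_j(y_{j-1}-y_{j-2})$ with $\beta_j=\tau_jA_{j-2}/\alpha_{j-1}$; in particular, $\beta_2=0$. Convexity gives $\langle\nabla f(y_{j-1}),y_{j-1}-y_{j-2}\rangle\ge\delta_{j-1}-\delta_{j-2}$ and $f(x_j)-f(y_j)\le-\tau_j\langle g_j,d_j\rangle$. Hence,
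\begin{equation}\label{eq:reverse}
A_jD(x_j,y_{j-1})\le A_j\big[(\delta_j-\delta_{j-1})-\beta_j(\delta_{j-1}-\delta_{j-2})\big]-\alpha_j\langle g_j,d_j\rangle .
\end{equation}

\emph{The first term in Eq.~\eqref{eq:reverse}.} Its sum over $j=2,\dots,k$ equals
\[
A_k(\delta_k-\delta_{k-1})+\sum_{j=2}^{k-1}c_j(\delta_j-\delta_{j-1}),\qquad c_j\coloneqq A_j-A_{j-1}\frac{\alpha_{j+1}}{\alpha_j}\le A_j .
\]
Let $s_j=\alpha_j/\alpha_{j+1}=\sqrt{1-\lambda/\alpha_{j+1}}$, which increases with $j$ and lies in $[\frac12,1)$. From $\alpha_j^2=\alpha_{j+1}^2-\lambda\alpha_{j+1}$, we get
\[
c_j=\frac{\alpha_{j+1}(\alpha_{j+1}-\alpha_j)}\lambda=\frac\lambda{(1-s_j)(1+s_j)^2}.
\]
The polynomial $(1-s)(1+s)^2$ decreases on $[\frac13,1]$, so $c_j$ is positive and increasing. Since $\delta_j\ge0$, summation by parts bounds $\sum_{j=2}^{k-1}c_j(\delta_j-\delta_{j-1})$ by $c_{k-1}\delta_{k-1}\le A_k\delta_{k-1}$. So the first term sums to at most $A_k\delta_k$.

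\emph{The second term in Eq.~\eqref{eq:reverse}.} Here we use the greedy projection. Testing the optimality condition for $v_{j-1}$ at the point $v_j$ gives
\[
-\alpha_{j-1}\langle g_{j-1}+\xi_{j-1},d_j\rangle\le\langle d_{j-1},d_j\rangle .
\]
Therefore,
\begin{align*}
-\alpha_j\langle g_j,d_j\rangle&\le2\|d_j\|\big(\|d_{j-1}\|+\alpha_{j-1}\|\xi_{j-1}\|+\alpha_{j-1}\|g_j-g_{j-1}\|\big)\\
&\le3\|d_j\|^2+\|d_{j-1}\|^2+\lambda A_{j-1}\big(\|\xi_{j-1}\|^2+\|g_j-g_{j-1}\|^2\big).
\end{align*}
So the second term sums to at most $4\sum_{j\le k}\|d_j\|^2+\lambda(\Xi+S)$.

Inserting both bounds in Eq.~\eqref{eq:S} gives $S\le36U+2\lambda(\Xi+S)$. Since $\E[\Xi]\le\rho\E[S]$ and $2\lambda(1+\rho)\le\frac12$, we obtain $\E[S]\le72\,\E[U]$. Eq.~\eqref{eq:U} and $72\lambda\rho\le\frac12$ now give $A_k\E[\delta_k]\le\E[U]\le R^2$. \qed

\section{Proofs of Sections~\ref{sec:source} and \ref{sec:accumulate}}\label{sec:construction}

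\subsection{Proof of Lemma~\ref{le:H}}

We first build a function of $(t,z,u)$, where $t$ advances by one in each iteration. We then wrap the $t$-axis around a large circle.

\emph{Step 1: ingredients.} We choose the following $C^\infty$ functions and constants, in this order.
\begin{itemize}
\item $B$ has compact support, $|B|\le1$, and $B(z)=\cos\pi z$ for $|z|\le3M$.
\item $\delta>0$ is so small that $\delta(|B''|+4B'^2)\le\kappa/2$ and $\delta|B'|\le1/2$ everywhere.
\item $q$ satisfies $q(t+1)=-q(t)$ and $q'(0)=-1$. On $[0,1]$, $q''$ is non-negative, has integral $2$, and is supported in $(0,\frac14)$. To obtain $q$, integrate such a bump twice, with $q(0)=-\frac12\int_0^1q'$. We have $|q|,|q'|\le1$ and $\int_0^1t|q''|\,dt\le\frac12$.
\item $\psi$ satisfies $\psi(t+1)=-\psi(t)$, $\psi(0)=G$, and $\int_0^1t\,\psi'^2\,dt\le\kappa\delta/32$. To obtain $\psi$, take a smooth $\Psi$ equal to $1$ on $(-\infty,-2]$ and to $-1$ on $[-1,\infty)$, and put $\psi(t)=G\Psi(b^{-1}\log t)$ on $(0,1]$. The integral equals $G^2b^{-1}\int\Psi'^2$, which is small for large $b$.
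\item $\chi$ has compact support, equals $1$ near $0$, and satisfies $0\le\chi\le1$ and $\max|\psi|\cdot\max|\chi'|\le\kappa/4$.
\end{itemize}
Define
\[
h(t)=\delta|q''(t)|+\frac\delta2+\frac4\kappa\psi'(t)^2,\qquad a=\int_0^1h(t)\,dt .
\]
The function $h$ is smooth and $1$-periodic, $a\ge2\delta$, and
\[
0<\int_0^1t\,h(t)\,dt\le\frac\delta2+\frac\delta4+\frac\delta8<\delta .
\]
Let $p_0$ be a $1$-periodic function with $p_0''=h-a$. Since $p_0'$ has mean zero, $p_0'(0)=-a/2+\int_0^1t\,h\,dt$. Define
\[
p(t,z,u)=p_0(t)+\delta q(t)B(z)+u_1\psi(t)\chi(u_2).
\]
Consider the points $(k,z,0)$ with $k,z$ integers, $z\equiv k\pmod2$ and $|z|\le3M$. At all of them, $p$ has the same value $\bar p=p_0(0)+\delta q(0)$, and
\begin{equation}\label{eq:lag}
\partial_zp=0,\qquad\partial_tp=p_0'(0)-\delta=-\beta a,\qquad\beta\coloneqq\frac12+\frac1a\Big(\delta-\int_0^1t\,h\,dt\Big)\in\Big(\frac12,1\Big).
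\end{equation}

\emph{Step 2: convexity before wrapping.} Let $\Phi=\frac a2t^2+\frac\kappa2(z^2+\|u\|^2)+p$. At a point with $u_1=0$, its Hessian in the direction $(\dot t,\dot z,\dot u)$ is
\[
(h+\delta q''B)\dot t^2+(\kappa+\delta qB'')\dot z^2+\kappa\|\dot u\|^2+2\delta q'B'\,\dot t\dot z+2\psi'\chi\,\dot t\dot u_1+2\psi\chi'\,\dot u_1\dot u_2 .
\]
The three cross terms are bounded in absolute value by, respectively,
\[
\frac\delta4\dot t^2+4\delta B'^2\dot z^2,\qquad\frac4\kappa\psi'^2\dot t^2+\frac\kappa4\dot u_1^2,\qquad\frac\kappa4\|\dot u\|^2 .
\]
So the quadratic form lies between
\begin{equation}\label{eq:hess}
\frac\delta4\dot t^2+\frac\kappa2(\dot z^2+\|\dot u\|^2)\qquad\text{and}\qquad2h\,\dot t^2+\frac{3\kappa}2(\dot z^2+\|\dot u\|^2).
\end{equation}
At a general point with $u\in K$, the Hessian has the additional term $u_1\nabla^2(\psi\chi)$. This is $O(\epsilon)$ uniformly, because $|u_1|\le\epsilon u_2$ and $\chi$ has compact support.

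\emph{Step 3: wrapping.} Choose $T$ with $2\max h\le\kappa T^2$. For $\zeta=re^{\im\varphi}\ne0$, let $\sigma=r/X$ and
\[
\Pi(\zeta,z,u)=\sigma^2\,p\Big(\frac\varphi\theta,\frac z\sigma,\frac u\sigma\Big),\qquad H=\frac a{2T^2}|\zeta|^2+\frac\kappa2(z^2+\|u\|^2)+\Pi .
\]
Set $\Pi=0$ when $\zeta=0$. This is well defined because $p$ is $2$-periodic in $t$ and $P$ is even. Clearly, $H$ is homogeneous of degree $2$.

Write $\nabla'$ for the gradient in $(z,u)$. For $\epsilon\le1$, the function $p$ and its derivatives are bounded on $\R^2\times K$. They remain bounded after applying $z\partial_z+u\cdot\nabla_u$ once or twice, because $B$ and $\chi$ have compact support. We have $\partial_r=(\theta/T)\partial_\sigma$ and $r^{-1}\partial_\varphi=(T\sigma)^{-1}\partial_t$. Hence, the entries of $\nabla^2\Pi$ in the orthonormal polar frame are
\begin{gather*}
\partial_r^2\Pi=O(\theta^2),\qquad\partial_r(r^{-1}\partial_\varphi\Pi)=O(\theta),\qquad\partial_r\nabla'\Pi=O(\theta),\\
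r^{-2}\partial_\varphi^2\Pi+r^{-1}\partial_r\Pi=T^{-2}\partial_t^2p+O(\theta^2),\qquad r^{-1}\partial_\varphi\nabla'\Pi=T^{-1}\partial_t\nabla'p,\qquad\nabla'^2\Pi=\nabla'^2p .
\end{gather*}
Up to a uniform error $O(\theta)$, the matrix $\nabla^2H$ is therefore block diagonal. Its radial block is $a/T^2$, and its other block is $\nabla^2\Phi$ with the $t$-row and $t$-column divided by $T$. By Eq.~\eqref{eq:hess}, its eigenvalues are within $O(\epsilon+\theta)$ of $[\delta/(4T^2),3\kappa/2]$. Fix $\epsilon$ small. For all small $\theta$, the eigenvalues then lie in $[m_0,2\kappa]$, where $m_0=\delta/(8T^2)$.

Since $\Pi=O(|\zeta|^2)$ and $\nabla\Pi=O(|\zeta|)$, the gradient of $H$ exists and is continuous at $\zeta=0$ too. Segments that avoid $\{\zeta=0\}$ are dense among segments in the domain. This proves (a).

\emph{Step 4: the gradients.} At $\zeta=X\omega^k$, we have $\sigma=1$ and $t=k$. By Eq.~\eqref{eq:lag}, at the points in (b) the radial derivative of $H$ is $aX/T^2+2\bar p\theta/T$, and the tangential derivative is $-\beta a/T$. This gives (b) with $a_0=a/T^2$ and $c_0=2\bar p/a$. At $u=0$, we have
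\[
\partial_{u_1}H=\sigma\psi(t),\qquad\partial_zH=\kappa z+\sigma\delta q(t)B'(z/\sigma).
\]
These give (c) and (d). \qed

\subsection{Proof of Lemma~\ref{le:source}}

Take $M$ and $\bar\tau$ from Lemma~\ref{le:stable}, and apply Lemma~\ref{le:H} with $G^2=12/\rho$. Superscripts $\zeta,z,u$ denote components.

\emph{Step 1: a rotating orbit.} Define the complex numbers
\[
\Omega=1-(1-\tau)\bar\omega,\qquad Y=\frac{(1+\tau)\omega X}{1+\Omega},\qquad V=\Omega Y,\qquad W=\frac{(\tau^2-\gamma)X}\Omega .
\]
Let $\mathcal P$ be the regular polygon with vertices $V\omega^j$. Its normal cone at $V$ consists of $0$ and the points $Vs$ with $|\arg s|\le\theta/2$. At $\tau=0$,
\[
\frac WV-1=\frac{\gamma(2-\bar\omega)}{|1-\omega|^2}-1=\frac{a_0}{\theta^2}\big(1+\im(1-\beta)\theta+O(\theta^2)\big)\qquad(\theta\to0).
\]
Since $0<1-\beta<\frac12$, we can fix $P$ so large that $W-V$ lies in the interior of that normal cone. By continuity, this remains true for $\tau\in[0,\tau_*]$, for some $\tau_*\in(0,\bar\tau/2]$. Therefore,
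\begin{equation}\label{eq:proj}
P_{\mathcal P}(W\omega^k)=V\omega^k\qquad\text{for all }k .
\end{equation}
From now on, implied constants depend only on $\lambda$ and $\rho$.

\emph{Step 2: the instance.} Let
\[
C_1=\mathcal P\times[-3M,3M]\times\{u\in K:u_2\le1\},\qquad F_1=H+c_uu_2 .
\]
Choose the constant $c_u$ so large that $\partial_{u_2}F_1\ge\epsilon|\partial_{u_1}F_1|$ on $C_1$ for all $\tau\le\tau_*$. Then $-\nabla_uF_1$ lies in the polar cone of $K$. Start at $v_0=(\zeta_0,0,0)$, where $\zeta_0\ne0$ is so small that the closed disc of radius $2|\zeta_0|$ is interior to $\mathcal P$ for all $\tau\le\tau_*$.

The oracle never adds noise to $u$. By induction, $w_k^u$ stays in the polar cone, and so $v_k^u=x_k^u=y_k^u=0$. The first reply is exact, so $w_1^\zeta=\zeta_0-\nabla_\zeta H(v_0)$. By Lemma~\ref{le:H}(a), $0<|\nabla_\zeta H(v_0)|\le|\zeta_0|$. Hence, $v_1^\zeta$ is an interior point of $\mathcal P$ different from $\zeta_0$.

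\emph{Step 3: the oracle.} In an iteration $k\ge2$, the active oracle does the following, where $k_0$ is chosen in Step 4.
\begin{itemize}
\item In $\zeta$, it steers toward the error $e_k$ that makes $w_k^\zeta=W\omega^k$. For $k<k_0$, it takes $s^2$ to be the whole right-hand side of Eq.~\eqref{eq:V}. For $k\ge k_0$, it takes $s=\tau_k$.
\item In $z$, it adds no noise for $k<k_0$. For $k\ge k_0$, it rounds $x_{k+1}^z$ to $\tau_{k+1}(2\mathbf Z+k+1)$.
\end{itemize}
If steering fails, the oracle becomes inactive and returns exact gradients from the next iteration on. In the remaining steps, we consider an iteration $k$ that starts with the oracle active. By Eq.~\eqref{eq:proj}, $v_j^\zeta=V\omega^j$ for $2\le j<k$.

\emph{Step 4: the search points.} With $b_j$ from Lemma~\ref{le:weights}(c),
\[
\alpha_jV\omega^j=Y(\alpha_j\omega^j-\alpha_{j-1}\omega^{j-1})-Yb_j\omega^{j-1}.
\]
Since $b_j$ is non-increasing in $[0,\lambda]$, summation by parts bounds the partial sums of $b_j\omega^{j-1}$ by $2\lambda/|1-\omega|$. Thus,
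\[
A_{k-1}y_{k-1}^\zeta=\sum_{j<k}\alpha_jv_j^\zeta=Y\alpha_{k-1}\omega^{k-1}+O(1).
\]
That is, $y_{k-1}^\zeta/\tau_{k-1}=Y\omega^{k-1}+O(1/k)$. By Lemma~\ref{le:weights}, both $\alpha_{k-1}/\alpha_k=1-\tau-b_k/\alpha_k$ and $1-\nu_k$ equal $1-\tau+O(1/k)$. Eq.~\eqref{eq:scaled} gives
\begin{equation}\label{eq:orbit}
\frac{x_k^\zeta}{\tau_k}=\frac{(Y+V)\omega^{k-1}}{1+\tau}+O(1/k)=X\omega^k+O(1/k).
\end{equation}
The gradient of $H$ is Lipschitz and homogeneous of degree $1$. So, by Lemma~\ref{le:H}(c),
\[
\partial_{u_1}F_1(x_k)=\tau_k\big((-1)^kG+O(1/k)\big),
\]
whatever the value of $x_k^z$. None of these estimates depends on $k_0$. We can therefore fix $k_0\ge3$ such that, for $k\ge k_0$,
\[
\tau_k\le\bar\tau,\qquad|x_k^\zeta|\le2X\tau_k,\qquad\|\nabla F_1(x_k)-\nabla F_1(x_{k-1})\|\ge G\tau_k .
\]

\emph{Step 5: the variance.} By Lemma~\ref{le:H}(d), all $z$-components vanish before iteration $k_0$. For $k\ge k_0$, the rounding error is at most $2\tau_k$. By (d) again, the reply in $z$ is within $3\tau_k$ of $\kappa x_k^z$. Lemma~\ref{le:stable} with $E=3$ shows that the projection does not act on $z$. So, for $k>k_0$, the number $x_k^z/\tau_k$ is an integer in $[-3M,3M]$ with the same parity as $k$.

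For $k\ge k_0$, the oracle's variance is at most $\tau_k^2+4\tau_k^2$. The right-hand side of Eq.~\eqref{eq:V} is at least $\rho(1-\tau_k)G^2\tau_k^2\ge6\tau_k^2$. This proves Eq.~\eqref{eq:V} and part (b).

\emph{Step 6: the probability of staying active.} For $k>k_0$, Eqs.~\eqref{eq:lazy} and \eqref{eq:orbit} and Lemma~\ref{le:H}(b) give
\begin{align*}
\frac{e_k}{\tau_k}&=(1-\nu_k)W\omega^{k-1}+\tau^2\frac{x_k^\zeta}{\tau_k}-\nabla_\zeta H\Big(\frac{x_k}{\tau_k}\Big)-W\omega^k\\
&=\big(-\Omega W+(\tau^2-\gamma)X\big)\omega^k+O(1/k)=O(1/k).
\end{align*}
So steering succeeds with conditional probability at least $(1+O(k^{-2}))^{-1}$. The product of these numbers is bounded away from zero.

For $2\le k\le k_0$, the point $x_k$ and the error $e_k$ are deterministic and continuous in $\tau\in[0,\tau_*]$. By compactness, it is enough to check that the right-hand side of Eq.~\eqref{eq:V} is positive. By strong convexity, it suffices to show that consecutive search points differ.

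We have $x_2=v_1\ne v_0=x_1$. For $j\ge2$, the vectors $x_j-y_{j-1}$ and $x_{j+1}-y_{j-1}$ are positive multiples of $v_{j-1}-y_{j-1}$ and $v_j-y_{j-1}$, respectively. If $j=2$, the first is zero and the second is not. If $j\ge3$, their $\zeta$-components point from the interior point $y_{j-1}^\zeta$ to different vertices of $\mathcal P$. In both cases, $x_{j+1}\ne x_j$. This proves part (a). \qed

\subsection{Proof of Lemma~\ref{le:acc}}

Take $M$ and $\bar\tau$ from Lemma~\ref{le:stable}. We first show that small deterministic perturbations of a quadratic's gradient make the iterates spiral away from the minimizer. We then produce these perturbations with unbiased noise.

\emph{Step 1: a spiral.} Work in the unit disc of $\mathbf C$, with $y_{k_1}=v_{k_1}=w_{k_1}=0$. Prescribe
\[
v_{k_1+1}=1,\qquad v_k=\im\,y_{k-1}/|y_{k-1}|\quad(k\ge k_1+2),
\]
and define $x_k$ and $y_k$ as in Algorithm~\ref{alg}. Let $m_k=|y_k|/\tau_k$ and $w_k=(1+\kappa m_{k-1}^2)v_k$ for $k>k_1$. Then $v_k$ is the projection of $w_k$ onto the disc.

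Since $v_k\perp y_{k-1}$, Eq.~\eqref{eq:scaled} gives $m_k^2=(\alpha_{k-1}/\alpha_k)^2m_{k-1}^2+1$. Together with Lemma~\ref{le:weights}(b), this yields
\[
m_k^2=\sum_{j=k_1+1}^k\frac{\alpha_j^2}{\alpha_k^2}\le\frac1{\tau_k},\qquad|m_k^2-m_{k-1}^2|\le2 .
\]
For $j\le k$, we have $\alpha_j^2=\tau_j\alpha_jA_j\ge\frac12\tau_k(A_j^2-A_{j-1}^2)$. Also, $A_{k_1}/A_k=\prod_{j=k_1+1}^k(1-\tau_j)\le k_1/k\le\frac23$ for $k\ge N$. Hence,
\begin{equation}\label{eq:spiral}
|y_k|^2=\frac1{A_k^2}\sum_{j=k_1+1}^k\alpha_j^2\ge\frac{\tau_k}2\Big(1-\frac49\Big)\ge\frac{\tau_k}4\qquad(k\ge N).
\end{equation}

These sequences satisfy Eq.~\eqref{eq:lazy} with replies $\kappa x_k+e_k$, where
\[
\frac{e_k}{\tau_k}=\Big(w_{k-1}-w_k-\kappa\frac{y_{k-1}}{\tau_{k-1}}\Big)-\kappa\Big(\frac{x_k}{\tau_k}-\frac{y_{k-1}}{\tau_{k-1}}\Big)+\nu_k(x_k-w_{k-1}).
\]
We claim that $|e_k|\le8\tau_k$. The second term is at most $3\kappa$ in modulus, by Lemma~\ref{le:weights}(b) and $|x_k-y_{k-1}|\le2\tau_k$. The third is at most $3$, since $\nu_k\le\tau_k$ and $|w_{k-1}|\le1+1/\tau_k$. The first is at most $2+2\kappa$ for $k\le k_1+2$.

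For $k\ge k_1+3$, we have $v_k=e^{\im\vartheta}v_{k-1}$ with $\vartheta\in(0,\pi/2)$ and $\sin\vartheta=1/m_{k-1}$. So
\[
v_k-v_{k-1}=\big(\im/m_{k-1}+1-\cos\vartheta\big)v_k,\qquad0\le1-\cos\vartheta\le m_{k-1}^{-2}.
\]
Moreover, $\im\,m_{k-1}v_k=-y_{k-1}/\tau_{k-1}$ and
\[
w_k-w_{k-1}=(1+\kappa m_{k-1}^2)(v_k-v_{k-1})+\kappa(m_{k-1}^2-m_{k-2}^2)v_{k-1}.
\]
Hence, the first term is at most $2+3\kappa$. In total, $|e_k|/\tau_k\le5+6\kappa\le8$, as claimed.

\emph{Step 2: unbiased noise produces the spiral.} Let $s=\tau_N/20$ and $r=\kappa/3200$. For $(\zeta,z)\in\R^2\times\R^2$, define
\[
F_2(\zeta,z)=\frac\kappa2\big(\|\zeta\|^2+\|z\|^2\big)+\frac{\kappa s^2}4\sum_{l=1}^2\cos\frac{\zeta_l+z_l}s,\qquad C_2=\{\|\zeta\|\le r\}\times[-M,M]^2 .
\]
The Hessian of $F_2$ lies between $\frac\kappa2I$ and $\frac{3\kappa}2I$, and its minimizer is $0$. Start at $0$. The iterates remain there until noise is added. Note that
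\[
\partial_{\zeta_l}F_2-\kappa\zeta_l=\partial_{z_l}F_2-\kappa z_l=-\frac{\kappa s}4\sin\frac{\zeta_l+z_l}s .
\]
For fixed $\zeta_l$, this expression takes any prescribed value in $[-\kappa s/4,\kappa s/4]$ on an arithmetic progression of values of $z_l$ with spacing $2\pi s$. For $k>k_1$, we have $\tau_k\le\tau+4/N\le5\tau_N$, and so
\[
|re_k|\le40r\tau_N=\kappa s/4 .
\]

In every iteration $k\ge k_1$ with $\tau_k\ge\tau_N/2$, the oracle adds no noise to $\zeta$, so $x_{k+1}^\zeta$ is determined by the history. It rounds each coordinate of $x_{k+1}^z$ to a progression on which
\[
\nabla_\zeta F_2(x_{k+1})=\kappa x_{k+1}^\zeta+re_{k+1}.
\]
In all other iterations, it is exact. The noise is unbiased and satisfies $\|\xi_k\|\le2\sqrt2\pi s\le\tau_N/2\le\tau_k$. Each reply in $z_l$ is within $2\pi s+\kappa s/4\le\tau_k$ of $\kappa z_l$. By Lemma~\ref{le:stable} with $E=1$, the projection does not act on $z$ in these iterations, as rounding requires.

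By induction, in every outcome the $\zeta$-components equal $r$ times the spiral of Step 1 as long as $\tau_k\ge\tau_N/2$. Eq.~\eqref{eq:spiral} and strong convexity give
\[
F_2(y_k)-F_2(0)\ge\frac\kappa4\|y_k^\zeta\|^2\ge\frac{\kappa r^2}{16}\,\tau_k
\]
for all such $k\ge N$. \qed

\section{Proofs of Section~\ref{sec:applications}}

\subsection{Proof of Corollary~\ref{co:ext}}

Let $x,y\in C$, $g=\nabla f(x)-\nabla f(y)$ and $L'=L\Lambda(\Delta/\epsilon)$. If $\|g\|\le L\epsilon$, then $w=y+g/L\in C^\epsilon$, and
\[
f(x)+\langle\nabla f(x),w-x\rangle\le f(w)\le f(y)+\langle\nabla f(y),w-y\rangle+\frac L2\|w-y\|^2 .
\]
This rearranges to Eq.~\eqref{eq:coco}. Otherwise, $L\|x-y\|\le(\Delta/\epsilon)\|g\|$. In both cases,
\begin{equation}\label{eq:jet}
\|\nabla f(x)-\nabla f(y)\|^2\le2L'D(y,x).
\end{equation}
We now use the extension theorem in \cite{ALM18}: values and gradients that satisfy Eq.~\eqref{eq:jet} for all pairs of points in a subset of $\R^n$ extend to a convex function on $\R^n$ with $L'$-Lipschitz gradient.

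For optimality, take the function of Sec.~\ref{sec:logproof} on $C=[2/\epsilon,\ell]\times[\epsilon,2\epsilon]$. It is convex and $L$-smooth on $C^\epsilon$, with $L=1+2\epsilon^2$. Any $L'$-smooth convex extension has the same gradients on $C$ and satisfies Eq.~\eqref{eq:jet}. The two points used in Sec.~\ref{sec:logproof} give
\[
\frac{L'}L\ge\frac{(1-o(1))\log(\Delta/\epsilon)}{2(1+\epsilon)(1+2\epsilon^2)}\qquad(\ell\to\infty),
\]
and $\epsilon$ can be arbitrarily small. \qed

\subsection{Proof of Corollary~\ref{co:margin}}

The extension satisfies Eq.~\eqref{eq:jet}. Split the gradient difference in Eq.~\eqref{eq:V} at $\nabla f(y_{j-1})$, and use $LA_{j-1}\tau_{j-1}^2=\lambda\Gamma_{j-1}$. For $j\ge2$, this gives
\[
\frac\lambda LA_j\E_j[\|\xi_j\|^2]\le\frac{4\lambda\rho L'}LA_{j-1}D(y_{j-1},x_j)+2\lambda^2\rho\,\Gamma_{j-1}\|d_{j-1}\|^2 .
\]
The assumptions give $4\lambda\rho L'/L\le1$ and $2\lambda^2\rho\le\lambda/2\le(1-\lambda)/2$. So the sum on the left of Lemma~\ref{le:energy} absorbs the noise. \qed

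\subsection{Proof of Corollary~\ref{co:sum}}

Let $\mathcal G(x)=\sqrt m\,(\nabla f_1(x),\dots,\nabla f_m(x))$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:sym} for each $f_l$,
\[
\|\nabla f(x)-\nabla f(y)\|^2\le\|\mathcal G(x)-\mathcal G(y)\|^2\le L\big(D(y,x)+D(x,y)\big)\le L^2\|x-y\|^2 .
\]
Repeat the proof of Theorem~\ref{th:greedy} with $S=\sum_{j=2}^kA_{j-1}\|\mathcal G(x_j)-\mathcal G(x_{j-1})\|^2$. The last two inequalities give Eq.~\eqref{eq:S}. The first gives the same bound on the sum of the second terms in Eq.~\eqref{eq:reverse}. The other steps are unchanged. \qed

\end{document}
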